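\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Sharp convergence conditions for deep unrolled half-quadratic splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Algorithm unrolling turns an iterative solver into a network whose parameters change from layer to layer, and this freedom can destroy convergence. For unrolled Half-Quadratic Splitting (HQS), Zhao, Li, Zhang, Monga and Eldar proved convergence when the deviations of the filters and of the penalties from their limits are absolutely summable. Their rate bound decays only for injective blur operators. We determine how much of this hypothesis is needed. With elementwise shrinkage, the penalties need only converge, and summability is required of just one part of the filter deviations, which acts on the null space of the blur. With either elementwise or isotropic shrinkage, square-summable deviations suffice if the series of these parts converges, possibly conditionally. We give a convergence rate for every blur operator. Matching lower bounds, realized by convolutional examples, show that the remaining summability conditions and the resulting polynomial rates are sharp. Finally, for fixed filters and elementwise shrinkage, a penalty schedule yields convergence on all problems if and only if it has a limit in $[0,\infty]$.
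\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{on-blind} deconvolution estimates an image from a blurred, noisy observation when the blur kernel is available. Blurring can erase some components of the image altogether. For instance, the blur matrix has a null space whenever the scene has more pixels than the recording. These components must be supplied by a prior, classically Total Variation (TV)~\cite{rof}.

Half-Quadratic Splitting (HQS)~\cite{geman} handles such priors by alternating a linear solve with a shrinkage step. Wang {\it et al.}~\cite{wang} analyzed it for fixed parameters. Algorithm unrolling~\cite{gregor,monga} treats each iteration as a trainable layer. The layers then have no common fixed point, and the classical analysis no longer applies.

Zhao {\it et al.}~\cite{zhao} addressed this with a network called DECUN, in which the filters and the penalty of each layer are vanishing perturbations of limiting values. They hypothesized that convergence of these parameters implies convergence of the network. Their main theorem \cite[Theorem~1]{zhao} proves this when both perturbations are absolutely summable. Absolute summability is also the standard hypothesis for other non-stationary splitting methods~\cite{liang,fest,liu}.

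\textbf{Motivations and Contributions:}
Summability limits how much the deep layers may differ from one another, and it excludes schedules as simple as $1/l$. We ask when it is needed. Our results are the following.
\begin{itemize}
\item \textbf{Convergence beyond summability:} We isolate one part of the filter perturbation, called its \emph{leakage}. With elementwise shrinkage, summable leakage suffices, however slowly the other perturbations vanish. For square-summable perturbations, conditional convergence of the leakage series suffices for every type of shrinkage (Theorem~\ref{thm:conv}).
\item \textbf{A rate for every blur:} We bound the distance to the limit without assuming that the blur is injective or that the fixed point is unique (Theorem~\ref{thm:rate}).
\item \textbf{Matching lower bounds:} The hypothesis of~\cite{zhao} is false in general. In the worst case, the size of the filter perturbations must be summable, and with isotropic shrinkage the size of the penalty perturbations must be square summable. Our polynomial rates are attained (Theorem~\ref{thm:sharp}).
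\item \textbf{All convergent penalty schedules:} For fixed filters and elementwise shrinkage, we characterize the schedules that always give convergence. They include every schedule that tends to infinity (Theorem~\ref{thm:sched}).
\end{itemize}

Section~\ref{sec:hqs} describes the network. Section~\ref{sec:analysis} states the results and relates them to earlier analyses. Section~\ref{sec:ex} presents the examples behind the lower bounds, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Unrolled HQS for Image Deblurring}\label{sec:hqs}
\subsection{The Deblurring Problem and Its Splitting}
Let $K\in\R^{m\times n}$ be the blur matrix, $y\in\R^m$ the observation, and $\mu>0$. A matrix $D\in\R^{d\times n}$ stacks the filters. Our convergence results do not require $K$ or $D$ to be convolutions. Unmarked norms are Euclidean or spectral, and $\N(\cdot)$ denotes the null space.

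Partition the coordinates of $w\in\R^d$ into groups $w_i$, and let $g(w)=\sum_i\|w_i\|$. The TV objective and its half-quadratic relaxation with penalty $\beta=1/\tau$ are
\begin{align}
F(u)&=\frac\mu2\|Ku-y\|^2+g(Du),\label{eq:tv}\\
J_{D,\tau}(u,w)&=\frac\mu2\|Ku-y\|^2+\frac1{2\tau}\|Du-w\|^2+g(w).\label{eq:J}
\end{align}
The proximal map of $\tau g$ is the shrinkage
\[
s_\tau(z)_i=z_i-\frac{\tau z_i}{\max\{\tau,\|z_i\|\}}.
\]
It is \emph{elementwise} if each group is a single coordinate, as in the definition of DECUN. It is \emph{isotropic} if a group collects the filter responses at one pixel, as in~\cite{wang} and the appendix of~\cite{zhao}. Unless stated otherwise, any partition is allowed.

\subsection{The Unrolled Network}
Layer $l\ge0$ has filters $D^l$ and penalty $\beta^l=1/\tau_l$. It minimizes $J_l=J_{D^l,\tau_l}$ first in $u$ and then in $w$:
\begin{equation}\label{eq:layer}
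\begin{gathered}
u^l=\big((D^l)^\T D^l+\mu\tau_lK^\T K\big)^{-1}\big((D^l)^\T w^l+\mu\tau_lK^\T y\big),\\
z^l=D^lu^l=:h^l(w^l),\qquad w^{l+1}=s_{\tau_l}(z^l).
\end{gathered}
\end{equation}
The map $h^l$ is affine. Its linear part $G^l$ is symmetric, with spectrum in $[0,1]$. DECUN~\cite{zhao} uses the parameterization
\begin{equation}\label{eq:param}
D^l=\bar D+\xi_lE^l,\qquad \beta^l=\bar\beta+\gamma_l,
\end{equation}
where the matrices $E^l$ are bounded and the scalars $\xi_l,\gamma_l$ tend to zero. We write $\bar\tau$, $\bar h$ and $\bar J$ for the objects associated with $(\bar D,\bar\beta)$, and $\cS$ for the set of fixed points of $s_{\bar\tau}\circ\bar h$.

\section{Convergent Unrolled HQS beyond Summability}\label{sec:analysis}
\subsection{Convergence Analysis of DECUN}
As in~\cite{zhao}, the layers and their limit must be well defined.
\begin{assumption}\label{as}
The penalties $\bar\beta$ and $\beta^l$ are positive, and $\N(K)\cap\N(D)=\{0\}$ for $D=\bar D$ and for every $D=D^l$.
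\end{assumption}
Under this assumption $\bar J$ is convex and coercive. Its nonsmooth part involves only $w$, so $\cS$ consists of the $w$-components of its minimizers.

Let $P$ and $\Pi$ be the orthogonal projectors onto $\N(K)$ and $\bar D\,\N(K)$, respectively. Define
\begin{equation}\label{eq:leak}
\epsilon_l=\|D^l-\bar D\|+|\gamma_l|,\qquad
\Delta^l=(I-\Pi)D^lP=\xi_l(I-\Pi)E^lP.
\end{equation}
We call $\Delta^l$ the \emph{leakage} of layer $l$. It measures how far $D^l$ sends the images erased by the blur outside the subspace to which $\bar D$ sends them. Note that $\|\Delta^l\|\le\epsilon_l$.

\begin{theorem}\label{thm:conv}
(Convergence result) Let Assumption~\ref{as} hold and let $\epsilon_l\to0$. Suppose that one of the following is true:
\begin{itemize}
\item[(a)] $\bar J$ has a unique minimizer, as is the case when $K$ is injective;
\item[(b)] the shrinkage is elementwise and $\sum_l\|\Delta^l\|<\infty$;
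\item[(c)] $\sum_l\epsilon_l^2<\infty$ and the series $\sum_l\Delta^l$ converges, not necessarily absolutely.
\end{itemize}
Then, for every $w^0$, the sequence $(u^l,w^l)$ converges to a minimizer $(u^*,w^*)$ of $\bar J$.
\end{theorem}

The condition $\sum_l(|\xi_l|+|\gamma_l|)<\infty$ of \cite[Theorem~1]{zhao} is a special case of (c). Case (b) imposes no speed on $\gamma_l$. If the perturbations have the form $E^l=\tilde E^lK$, then $\Delta^l=0$, and (b) imposes no speed on $\xi_l$ either. Case (c) exploits cancellation. It covers $\xi_l=\gamma_l=(-1)^l(l+1)^{-r}$ with $r>1/2$ and constant $E^l$. It also holds almost surely when $\xi_l,\gamma_l$ are square summable and the $E^l$ are independent, centered and uniformly bounded.

\begin{theorem}\label{thm:rate}
(Convergence rate) Fix $R\ge\max\{1,\|w^0\|,\mu\|y\|^2/2\}$. There are constants $\epsilon_*>0$, $q\in(0,1)$ and $C$, depending only on $R$ and the data defining $\bar J$, with the following property. Under the hypotheses of Theorem~\ref{thm:conv}, if $\sup_l\epsilon_l\le\epsilon_*$, then
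\begin{equation}\label{eq:rate}
\|w^l-w^*\|+\|u^l-u^*\|\le C\,\Gamma_l,
\end{equation}
where
\begin{align*}
\rho_l&=q^l\dist(w^0,\cS)+\sum_{j=0}^lq^{l-j}\epsilon_j,\\
\Gamma_l&=\sup_{j\ge l}\rho_j+\sup_{L\ge l}\Big\|\sum_{j=l}^L\Delta^j\Big\|
+\sum_{j\ge l}\big(\|\Delta^j\|+\iota\rho_j\big)\rho_j.
\end{align*}
Here $\iota=0$ for elementwise shrinkage and $\iota=1$ otherwise. In case (a), $\Gamma_l$ may be replaced by $\rho_l$.
\end{theorem}

The condition $\sup_l\epsilon_l\le\epsilon_*$ can always be met by counting from a later layer, since $\|w^l\|\le R$ for all $l$ (Lemma~\ref{lem:layer}). In particular, geometrically decaying $\xi_l$ and $\gamma_l$ give linear convergence for every blur. The next theorem shows that the size conditions in (b) and (c) cannot be relaxed.

\begin{theorem}\label{thm:sharp}
(Sharpness) Let $a_l\ge0$ tend to zero. All networks below satisfy Assumption~\ref{as}.
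\begin{itemize}
\item[(a)] For every problem in which $\bar J$ has more than one minimizer, there is a matrix $E$ with the following property. If $\sum_la_l=\infty$, then for every $w^0$ the network with $\xi_l=a_l$, $\gamma_l=0$ and suitable $E^l\in\{0,E,-E\}$ does not converge. There is such a problem with elementwise shrinkage in which $K$, $\bar D$ and $E$ consist of periodic convolutions.
\item[(b)] There is a problem with periodic convolutions and isotropic shrinkage that has the following property. If $a_l\le1/2$ is nonincreasing and $\sum_la_l^2=\infty$, then for every $w^0$ the network with $\xi_l=0$ and $\gamma_l=\pm a_l$, with suitable signs, does not converge.
\item[(c)] In (a), for each $r>1$, there is a convergent run with $\xi_l\propto(l+1)^{-r}$, $\gamma_l=0$ and $\|w^l-w^*\|=\Omega(l^{1-r})$. In (b), for each $r\in(1/2,1)$, there is a convergent run with $\xi_l=0$, $\gamma_l\propto(l+1)^{-r}$ and $\|w^l-w^*\|=\Omega(l^{1-2r})$.
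\end{itemize}
\end{theorem}

Thus, if arbitrary matrices $E^l$ are allowed, the hypothesis of~\cite{zhao} holds for a given problem exactly when its fixed point is unique. Theorems~\ref{thm:conv}(b) and~\ref{thm:sharp}(a) also tell the designer exactly which sequences are safe before training.

\begin{corollary}
Let $\xi_l,\gamma_l\to0$ and let the shrinkage be elementwise. The network converges for all starting points, all convolutional problems and all bounded convolutional $E^l$ satisfying Assumption~\ref{as} if and only if $\sum_l|\xi_l|<\infty$.
\end{corollary}

A finite $\bar\beta$ leads to the relaxed problem~\eqref{eq:J}. Continuation schemes let $\beta^l\to\infty$ in order to reach~\eqref{eq:tv} itself, and our method covers them too.

\begin{theorem}\label{thm:sched}
(Penalty schedules) Consider elementwise shrinkage and fixed filters $D^l=D$ with $\N(K)\cap\N(D)=\{0\}$. A positive sequence $\beta^l$ makes $(u^l,w^l)$ converge for all such problems and all $w^0$ if and only if it has a limit in $[0,\infty]$.

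If $\beta^l\to\infty$ and $\sum_l1/\beta^l=\infty$, the limit $u^*$ minimizes $F$. If, moreover, $\beta^l$ is nondecreasing and $\beta^{l+1}-\beta^l\to0$, then $\|u^l-u^*\|=O(1/\beta^l)$, and this order is attained.
\end{theorem}

\subsection{Connections to Related Analytical Work}
The closest work is~\cite{zhao}. Its convergence proof adds up the norms of the errors made by the layers, which requires absolute summability. Its rate \cite[Theorem~2]{zhao} involves a factor $\lambda_{\max}\ge\|G^l\|$. Since $G^lD^lv=D^lv$ for $v\in\N(K)$, this factor equals one when $K$ is not injective, and the bound then does not tend to zero.

Liang {\it et al.}~\cite{liang} treat non-stationary fixed-point iterations as summable perturbations of a stationary one. Fest {\it et al.}~\cite{fest} assume summable deviations of the regularization parameter in proximal gradient continuation. Liu and Hu~\cite{liu} enforce summable deviations in learned Douglas--Rachford layers. Cortild and Peypouquet~\cite{cortild} allow moving fixed-point sets under an approximation hypothesis, and Atenas {\it et al.}~\cite{atenas} add a step that relocates fixed points. For $\tau_l\to0$, HQS is an incremental proximal method, whose classical theory of iterate convergence assumes $\sum_l\tau_l^2<\infty$~\cite{passty,bertsekas}; see~\cite{attouch} for a related alternating scheme. These results cover more general objectives than ours. Our weaker conditions rely on the quadratic data term and the form of $g$.

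Several of our tools are known. Lemma~\ref{lem:layer} is the classical inequality for alternating minimization~\cite{acker,csiszar}. Lemma~\ref{lem:eb} follows the error-bound arguments of~\cite{tseng,zhou,bolte}, and Theorem~\ref{thm:conv}(a) is a routine consequence of it. The difficulty lies in controlling the motion \emph{along} $\cS$. For this we use the boundedness of successive projections onto hyperplanes, due to Aharoni, Duchet and Wajnryb~\cite{adw} and Meshulam~\cite{meshulam} and recently extended in~\cite{bt,reem}. Lemma~\ref{lem:proj} is a version with moving hyperplanes, proved by Meshulam's induction. It is a discrete relative of the Lipschitz estimates for polyhedral Skorokhod maps~\cite{dupuis,krejci}. Our contributions are the reduction of unrolled HQS to this setting, with the leakage as the only first-order source of drift, and the lower bounds.

\section{Validation on Explicit Examples}\label{sec:ex}
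The following three problems realize the lower bounds. A pair $(u,w)$ minimizes $\bar J$ if and only if some $p\in\R^d$ satisfies
\begin{equation}\label{eq:opt}
p\in\partial g(w),\qquad \bar Du=w+\bar\tau p,\qquad \bar D^\T p=\mu K^\T(y-Ku).
\end{equation}

\subsection{A Scalar Problem}\label{ex:scalar}
Take $K=D^l=1$, $y=1/\mu$ and $w^0=0$. Then~\eqref{eq:layer} gives $w^l=0$ and $u^l=1/(\beta^l+\mu)$ for all $l$. Hence convergence requires $\beta^l$ to have a limit in $[0,\infty]$. The error has exact order $|\gamma_l|$ when $\beta^l\to\bar\beta$, and exact order $1/\beta^l$ when $\beta^l\to\infty$.

\subsection{A Problem with Elementwise Shrinkage}\label{ex:elem}
On periodic signals of length four, let $(Ku)_j=(u_j+u_{j+1})/2$ and $\mu=\bar\beta=1$. The null space of $K$ is spanned by $v=(1,-1,1,-1)$, and $P=vv^\T/4$ is circulant. Put
\[
\bar D=\begin{bmatrix}I\\I-2P\end{bmatrix},\quad
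E=\begin{bmatrix}P\\P\end{bmatrix},\quad
x=(6,2,-2,2),\quad p=(\sgn x,\sgn x).
\]
Since $\bar D^\T p=2(I-P)\sgn x$ is orthogonal to $v$, we can choose $y$ with $K^\T(y-Kx)=\bar D^\T p$. We have $x\perp v$, so $\bar D(x+tv)=(x+tv,x-tv)$. For $|t|\le1$, the pair $u=x+tv$, $w=\bar Du-p$ therefore satisfies~\eqref{eq:opt}. Along this segment of minimizers,
\begin{equation}\label{eq:tilt}
\ip{p}{E(x+tv)}=-4t.
\end{equation}

\subsection{A Problem with Isotropic Shrinkage}\label{ex:iso}
Consider periodic $4\times6$ images, written as lists of their rows $0,1,2,3$. Let $\one$ be the row of ones, and let $[a,b]$ denote the row $(a,b,a,-a,-b,-a)$. Let $P$ project onto the span of
\[
v=(\one,0,-\one,0),\qquad v'=(0,\one,0,-\one),
\]
and let $P_0$ project onto the constant images. Set
\[
K=\tfrac13(I-P+2P_0),\qquad \mu=9,\qquad\bar\beta=1.
\]
Then $K$ is convolution with a nonnegative kernel of sum one, and $\mu K^\T K=I-P+8P_0$. The two filters are
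\[
D_1=I,\qquad (D_2u)_{i,j}=\frac1{100}\sum_{k=0}^5(-1)^ku_{i+1,j+k}.
\]
Put
\[
u_1=(5\one,[1,2],5\one,[\tfrac12,1]),\qquad p_0=(\one,[1,1],\one,[\tfrac12,1]).
\]
As $p_0\perp v,v'$, we can choose $y$ with $\mu K^\T(y-Ku_1)=p_0$. Appendix~\ref{app:sharp} shows that a penalty perturbation $\gamma$ tilts the objective along $v$ by at least a multiple of $\gamma^2$, in a direction set by the sign of $\gamma$.

\subsection{Comparison Against the State of the Art}
Table~\ref{tab} specializes the results to perturbations of size $O(l^{-r})$. The upper bounds come from Theorem~\ref{thm:rate}, since then $\rho_l=O(l^{-r})$. Theorem~\ref{thm:sharp} and the scalar problem show that each of our ranges and exponents is optimal. (Appending a zero filter makes the scalar problem isotropic.)

\begin{table}[ht]
\caption{Guarantees for perturbations of size $O(l^{-r})$. The rate in~\cite{zhao} decays only for injective $K$.}\label{tab}
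\centering
\begin{tabular}{|l|c|c|c|}\hline
Setting & Range in~\cite{zhao} & Exact range & Worst-case error\\\hline
Unique minimizer; filters and penalties vary & $r>1$ & $r>0$ & $l^{-r}$\\\hline
Only penalties vary; elementwise & $r>1$ & $r>0$ & $l^{-r}$\\\hline
Only penalties vary; isotropic & $r>1$ & $r>1/2$ & $l^{-\min\{r,\,2r-1\}}$\\\hline
Filters and penalties vary & $r>1$ & $r>1$ & $l^{1-r}$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}
We have found sharp conditions and rates for the convergence of unrolled HQS. Perturbations accumulate along the set of fixed points at first order through the leakage of the filters. Penalty perturbations accumulate at second order under isotropic shrinkage, and do not accumulate under elementwise shrinkage. Our constants may grow quickly with the image size, so the sharpness concerns decay in the depth. Good bounds on these constants, and the effect of the newly admissible schedules on trained networks, remain to be studied.

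\appendices
\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
We use the following standard facts. Both $s_\tau$ and $I-s_\tau$ are nonexpansive. With $s_0=I$, we have $\|s_\tau(z)-s_\sigma(z)\|\le\sqrt d\,|\tau-\sigma|$. The relation $p\in\partial g(w)$ means that $\|p_i\|\le1$ for all $i$ and $\ip pw=g(w)$. It implies $s_\tau(w+\tau p)=w$ for every $\tau$. Throughout, $R$ is as in Theorem~\ref{thm:rate}.

\begin{lemma}\label{lem:layer}
For every layer and all $(u,w)$,
\begin{equation}\label{eq:five}
\|w^{l+1}-w\|^2+2\tau_l\big[J_l(u^l,w^{l+1})-J_l(u,w)\big]\le\|w^l-w\|^2.
\end{equation}
Consequently $\|w^l\|\le R$ for all $l$, whatever the filters and penalties.
\end{lemma}
\begin{proof}
Write $f(u)=\frac\mu2\|Ku-y\|^2$ and $z=D^lu$. Convexity and the optimality of the two updates give
\begin{align*}
\tau_l[f(u)-f(u^l)]&\ge\ip{w^l-z^l}{z-z^l},\\
\tau_l[g(w)-g(w^{l+1})]&\ge\ip{z^l-w^{l+1}}{w-w^{l+1}}.
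\end{align*}
Double their sum and add $\|z-w\|^2-\|z^l-w^{l+1}\|^2$. The left side becomes $2\tau_l[J_l(u,w)-J_l(u^l,w^{l+1})]$. The right side becomes
\[
\|w^{l+1}-w\|^2-\|w^l-w\|^2+\|w^l-z^l+z-w\|^2,
\]
which proves~\eqref{eq:five}. Now take $(u,w)=(0,0)$ and use $J_l(u^l,w^{l+1})\ge\|w^{l+1}\|$. This gives $\|w^{l+1}\|\le\max\{\|w^l\|,\mu\|y\|^2/2\}$.
\end{proof}

The next lemma uses Hoffman's bound~\cite{hoffman}: if $\{w:Aw\le b\}$ is nonempty, the distance from any $w$ to it is at most $C_A\|(Aw-b)_+\|$, where $C_A$ depends only on $A$.

\begin{lemma}\label{lem:eb}
All minimizers of $\bar J$ satisfy~\eqref{eq:opt} with the same $p$, and $\Pi p=0$. Any two of them differ by $(v,\bar Dv)$ with $v\in\N(K)$. There is $c>0$ such that
\begin{equation}\label{eq:contract}
\dist\big(s_{\bar\tau}(\bar h(w)),\cS\big)\le(1+c\bar\tau)^{-1/2}\dist(w,\cS)\qquad(\|w\|\le R).
\end{equation}
For elementwise shrinkage, one $c$ serves for all $\bar\tau\in(0,1]$.
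\end{lemma}
\begin{proof}
Fix a minimizer $(\tilde u,\tilde w)$ and its vector $p$. The last relation in~\eqref{eq:opt} gives $\Pi p=0$. Let $\phi(w)=g(w)-\ip pw\ge0$, $v=u-\tilde u$ and $e=w-\tilde w$. Expanding the squares and using~\eqref{eq:opt}, we get
\[
\bar J(u,w)-\min\bar J=\frac\mu2\|Kv\|^2+\frac1{2\bar\tau}\|\bar Dv-e\|^2+\phi(w).
\]
This proves the assertions about minimizers and shows that $\cS=\{w:(I-\Pi)e=0,\ \phi(w)=0\}$. Moreover,
\[
(I-\Pi)e=(I-\Pi)(e-\bar Dv)+(I-\Pi)\bar D(I-P)v,
\]
and $\|(I-P)v\|$ is at most a constant times $\|Kv\|$. Hence
\begin{equation}\label{eq:growth}
\bar J(u,w)-\min\bar J\ge c_1\|(I-\Pi)e\|^2+\phi(w),
\end{equation}
where $c_1>0$ can be chosen uniformly for $\bar\tau\le1$.

The zero set of $\phi$ is the polyhedral cone $\mathcal C=\prod_i\mathcal C_i$, where $\mathcal C_i=\R_+p_i$ if $\|p_i\|=1$ and $\mathcal C_i=\{0\}$ otherwise. Let $\|w\|\le R$. The $i$th term of $\phi$ is at least $\big\|w_i-\|w_i\|p_i\big\|^2/(2R)$ in the first case, and at least $(1-\|p_i\|)\|w_i\|^2/R$ in the second. So $\phi(w)$ dominates a positive multiple of $\dist(w,\mathcal C)^2$. Hoffman's bound and~\eqref{eq:growth} yield
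\begin{equation}\label{eq:qg}
\bar J(u,w)-\min\bar J\ge\tfrac c2\dist(w,\cS)^2\qquad(\|w\|\le R).
\end{equation}
Apply~\eqref{eq:five} to the limit layer, comparing with the minimizer whose $w$-component is nearest to the input. The output has norm at most $R$, so~\eqref{eq:qg} gives~\eqref{eq:contract}.

For elementwise shrinkage, $\cS$ is also described by $(I-\Pi)e=0$ and $\ip bw\le\|\tilde w\|_1$ for all $b\in\{\pm1\}^d$. The matrix of this system does not depend on $\bar\tau$. For $\|w\|\le R$ we have
\[
\|w\|_1-\|\tilde w\|_1=\phi(w)+\ip pe\le\phi(w)+\sqrt d\,\|(I-\Pi)e\|,
\qquad\phi(w)^2\le2\sqrt d\,R\,\phi(w).
\]
Hoffman's bound and~\eqref{eq:growth} therefore give~\eqref{eq:qg} with a uniform $c$.
\end{proof}

\begin{lemma}\label{lem:proj}
For any two orthonormal bases of $\R^d$ there is a constant $\kappa$ with the following property. Let each $A^k$ be diagonal in one of the bases, with spectrum in $[0,1]$, and let
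\[
x^{k+1}=A^kx^k+(I-A^k)b^k+\eta^k.
\]
Then, for all $L\ge1$,
\[
\|x^L\|\le\|x^0\|+\kappa\max_{k<L}\|b^k\|+\kappa\max_{k\le L}\Big\|\sum_{j<k}\eta^j\Big\|.
\]
\end{lemma}
\begin{proof}
Subtracting $\sum_{j<k}\eta^j$ from both $x^k$ and $b^k$ reduces the claim to $\eta^k=0$, at the cost of increasing $\kappa$ by one. By linearity and $\|A^k\|\le1$, it then suffices to bound $\|x^L\|$ when $x^0=0$ and $\|b^k\|\le1$.

Let $\mathcal A$ be the union of the two bases. Each step is a composition of $d$ maps $x\mapsto x-\theta(\ip ax-t)a$, with $a\in\mathcal A$, $|t|\le1$ and $\theta\in[0,1]$. The norm of $x^L$ is convex in each $\theta$ separately, so we may assume that every $\theta$ is $0$ or $1$. It remains to consider \emph{words}, meaning finite compositions of projections onto hyperplanes $\ip ax=t$ with $a\in\mathcal A$ and $|t|\le1$.

A word whose normals span $V$ has the form $x\mapsto Tx+o$. Here $o\in V$, and $T$ is nonexpansive, preserves $V$ and is the identity on $V^\perp$. Let $\chi\in(0,1]$ be the least nonzero distance from an element of $\mathcal A$ to the span of a subset of $\mathcal A$. We prove by induction on $N=\dim V$ that
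\begin{equation}\label{eq:word}
\|x\|^2-\|Tx\|^2\ge(\chi^2/2)^N\|x\|^2\quad(x\in V),\qquad\|o\|\le\kappa_N,
\end{equation}
where $\kappa_N$ depends only on $N$ and $\chi$. For $N=0$ take $\kappa_0=0$.

Call a word \emph{minimal} if its normals reach dimension $N$ only at its last normal $a$. Let $V'$ and $T'$ belong to the word with this last projection removed. Take a unit vector $\nu\in V$ orthogonal to $V'$. Write $x=x'+\lambda\nu$ and $a=a'+\alpha\nu$ with $x',a'\in V'$, so that $|\alpha|\ge\chi$. Put $Y=\|x'\|^2+\ip a{T'x}^2$. By induction,
\[
\|x\|^2-\|Tx\|^2=\|x'\|^2-\|T'x'\|^2+\ip a{T'x}^2\ge(\chi^2/2)^{N-1}Y.
\]
Since $\alpha\lambda=\ip a{T'x}-\ip{a'}{T'x'}$, the Cauchy--Schwarz inequality gives $\alpha^2\lambda^2\le(2-\alpha^2)Y$. Thus $\alpha^2\|x\|^2\le2Y$. A minimal word therefore satisfies the first inequality in~\eqref{eq:word}, and its offset has norm at most $\kappa_{N-1}+1$.

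Any word spanning $V$ consists of one or more minimal words, each spanning $V$, followed by a word of smaller span. The first inequality in~\eqref{eq:word} follows. Summing a geometric series gives the second, with
\[
\kappa_N=\kappa_{N-1}+\frac{\kappa_{N-1}+1}{1-\sqrt{1-(\chi^2/2)^N}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
In this proof, all constants depend only on $R$ and the data defining $\bar J$. Let $\epsilon_*>0$ be a sufficiently small constant. By Lemma~\ref{lem:layer} we may start from a later layer, and so assume that $\sup_l\epsilon_l\le\epsilon_*$.

\emph{Step 1: distance to $\cS$.}
Let $\delta_l=\dist(w^l,\cS)$, and let $q$ be the factor in~\eqref{eq:contract}. The $u$-update is smooth in $(D,\beta,w)$ for $(D,\beta)$ near $(\bar D,\bar\beta)$. Hence $u^l$, $z^l$ and $w^{l+1}$ differ by $O(\epsilon_l)$ from the outputs of the limit layer at $w^l$. It follows that $\delta_{l+1}\le q\delta_l+C\epsilon_l$.

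Put $x^l=z^l-w^l$. The map $\bar h$ is nonexpansive, and $\bar h(w)=w+\bar\tau p$ on $\cS$. Iterating the last inequality, we obtain
\begin{equation}\label{eq:near}
\epsilon_l+\delta_l+\delta_{l+1}+\|x^l-\bar\tau p\|+\dist(z^l,\cS+\bar\tau p)\le C\rho_l.
\end{equation}
As $\epsilon_l\to0$, we have $\rho_l\to0$. In case (a), this already shows that $w^l$ converges. By Lemma~\ref{lem:eb}, case (a) includes every injective $K$.

\emph{Step 2: the drift caused by leakage.}
The $u$-update satisfies
\begin{equation}\label{eq:normal}
(D^l)^\T x^l=\mu\tau_lK^\T(y-Ku^l).
\end{equation}
Thus $(D^lP)^\T x^l=0$. Since $D^lP=\Pi D^lP+\Delta^l$, this reads
\[
P\bar D^\T\Pi x^l=-(\Delta^l)^\T x^l-P(D^l-\bar D)^\T\Pi x^l.
\]
Multiply by the pseudoinverse $Z$ of $P\bar D^\T$, for which $ZP\bar D^\T=\Pi$. We may assume that $\epsilon_*\|Z\|\le1/2$. As $x^l$ is bounded, we first get $\|\Pi x^l\|\le C\|\Delta^l\|$. Substituting this back and using~\eqref{eq:near} gives
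\begin{equation}\label{eq:drift}
\Pi x^l=-\bar\tau Z(\Delta^l)^\T p+O(\|\Delta^l\|\rho_l).
\end{equation}

\emph{Step 3: the linear half of a layer.}
Fix any $\tilde w\in\cS$, and put $e^j=w^j-\tilde w$ and $f^j=z^j-\tilde w-\tau_jp$. Since $\Pi p=0$,
\begin{equation}\label{eq:half1}
f^j=\Pi e^j+(I-\Pi)b^j+\Pi x^j,\qquad b^j:=(I-\Pi)f^j.
\end{equation}
Lemma~\ref{lem:eb} gives $\|(I-\Pi)e^j\|\le\delta_j$. Hence $\|b^j\|\le\delta_j+\|x^j-\tau_jp\|\le C\rho_j$.

\emph{Step 4: the shrinkage half.}
For each group with $\|p_i\|=1$, let $\hat p_i\in\R^d$ equal $p_i$ on that group and zero elsewhere. These vectors are orthonormal, and their span $W$ contains $\cS$. Let $\hat b^j$ be the component of $e^{j+1}$ in $W^\perp$. Then $\|\hat b^j\|\le\delta_{j+1}\le C\rho_j$.

Fix such a group and set $\alpha=\ip{\hat p_i}{z^j}$, $M_1=\max\{\tau_j,|\alpha|\}$ and $M_2=\max\{\tau_j,\|z^j_i\|\}$. Comparison with scalar shrinkage gives
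\[
\big|\ip{\hat p_i}{w^{j+1}}-s_{\tau_j}(\alpha)\big|
=\frac{\tau_j|\alpha|(M_2-M_1)}{M_1M_2}\le M_2-M_1
\le\frac{\|z_i^j\|^2-\alpha^2}{2\tau_j}\le C\iota\rho_j^2.
\]
To see the last inequality, note that the numerator is the squared distance from $z^j_i$ to the line $\R p_i$. It vanishes for elementwise shrinkage. In general it is $O(\rho_j^2)$ by~\eqref{eq:near}, because the $i$th group of every point of $\cS+\bar\tau p$ lies on that line.

Next, $\ip{\hat p_i}{\tilde w}=\|\tilde w_i\|=s_{\tau_j}(\|\tilde w_i\|+\tau_j)$ and $\alpha-\|\tilde w_i\|-\tau_j=\ip{\hat p_i}{f^j}$. Scalar shrinkage is nondecreasing and nonexpansive, so
\[
s_{\tau_j}(\alpha)-\ip{\hat p_i}{\tilde w}=\theta_{ij}\ip{\hat p_i}{f^j}\quad\text{for some }\theta_{ij}\in[0,1].
\]
With $A^j=\sum_i\theta_{ij}\hat p_i\hat p_i^\T$, we have shown that
\begin{equation}\label{eq:half2}
e^{j+1}=A^jf^j+(I-A^j)\hat b^j+O(\iota\rho_j^2).
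\end{equation}

\emph{Step 5: the Cauchy property.}
Take an orthonormal eigenbasis of $\Pi$ and an orthonormal basis extending $\{\hat p_i\}$. Neither depends on $j$ or $\tilde w$. By~\eqref{eq:half1} and~\eqref{eq:half2}, Lemma~\ref{lem:proj} applies to the sequence $e^l,f^l,e^{l+1},f^{l+1},\dots$. By~\eqref{eq:drift}, all partial sums of the additive errors are $O(\Gamma_l)$. Hence $\|e^L\|\le\|e^l\|+C\Gamma_l$ for $L\ge l$. Choosing $\tilde w$ nearest to $w^l$ gives
\begin{equation}\label{eq:cauchy}
\|w^L-w^l\|\le2\delta_l+C\Gamma_l\le C'\Gamma_l\qquad(L\ge l).
\end{equation}
In case (b), $\Gamma_l\to0$ because $\iota=0$, $\rho_l\to0$ and $\sum_l\|\Delta^l\|<\infty$. In case (c), Young's convolution inequality gives $\sum_l\rho_l^2<\infty$. Since $\|\Delta^l\|\le\rho_l$ and $\sum_l\Delta^l$ converges, again $\Gamma_l\to0$.

In every case, $w^l$ converges to some $w^*\in\cS$. By continuity of the $u$-update, $(u^l,w^l)$ converges to the corresponding minimizer.
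\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}
Take $q$ and $\epsilon_*$ from Appendix~\ref{app:conv}. Letting $L\to\infty$ in~\eqref{eq:cauchy} gives $\|w^l-w^*\|\le C\Gamma_l$. In case (a), \eqref{eq:near} gives $\|w^l-w^*\|=\delta_l\le C\rho_l$. By Step~1, $\|u^l-u^*\|\le C(\|w^l-w^*\|+\epsilon_l)$. Since $\epsilon_l\le\rho_l\le\Gamma_l$, both claims follow.\qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Here the positive constants $c$ and $C$ may depend on the run, but not on $l$.

\subsection{Perturbed Filters}
Choose $E$ so that $\psi(u)=\ip p{Eu}$ is not constant on the minimizers of $\bar J$. This is always possible. Indeed $p\ne0$, since otherwise~\eqref{eq:opt} would force $\cS=\{0\}$. So $E=pv^\T$ works, where $v\neq0$ is the difference of the $u$-components of two minimizers. In Section~\ref{ex:elem}, the convolutional $E$ works by~\eqref{eq:tilt}.

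Set $E^l=0$ in enough initial layers that $\sup_l\epsilon_l\le\epsilon_*$. Then Assumption~\ref{as} holds, and so does~\eqref{eq:near}, whose proof used no summability.

Suppose that $E^l=E$ for all large $l$ and that the run converges. Its limit $(u^*,w^*)$ is a minimizer. Suppose also that another minimizer $(u^*+v,w^*+\nu)$ has $\psi(v)<0$. By Lemma~\ref{lem:eb}, $v\in\N(K)$ and $\nu=\bar Dv$.

Let $p^l=(z^l-w^{l+1})/\bar\tau\in\partial g(w^{l+1})$. The map $I-s_{\bar\tau}$ is nonexpansive and equals $\bar\tau p$ on $\cS+\bar\tau p$. Hence $\|p^l-p\|\le C\rho_l$. By~\eqref{eq:normal}, $\ip{D^lv}{x^l}=0$, so for large $l$
\[
\ip\nu{w^{l+1}-w^l}=-a_l\ip{Ev}{x^l}-\bar\tau\ip\nu{p^l}.
\]
Here $\ip{Ev}{x^l}\to\bar\tau\psi(v)<0$. For the last term we use $g(w^*+\nu)=\ip p{w^*+\nu}=\ip p{w^*}$, which gives
\[
\ip\nu{p^l}\le g(w^*+\nu)-\ip{w^*}{p^l}=\ip{w^*}{p-p^l}
=\frac12\sum_i\|w_i^*\|\,\|p_i-p_i^l\|^2.
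\]
The last equality holds for large $l$, because $w_i^*\ne0$ implies $w_i^*=\|w_i^*\|p_i$ and $\|p_i^l\|=\|p_i\|=1$. Therefore
\begin{equation}\label{eq:push}
\ip\nu{w^{l+1}-w^l}\ge ca_l-C\rho_l^2\qquad\text{for all large }l.
\end{equation}

Now let $\sum_la_l=\infty$. By Young's inequality and $a_l\to0$,
\[
\sum_{l\le L}\rho_l^2\le C+C\sum_{l\le L}a_l^2=o\Big(\sum_{l\le L}a_l\Big).
\]
Thus~\eqref{eq:push} contradicts the boundedness of $w^l$. We conclude that a convergent run with $E^l=E$ eventually has $\psi(u^l)\to\psi_{\min}$, the least value of $\psi$ on the minimizers. Likewise, a convergent run with $E^l=-E$ eventually has $\psi(u^l)\to\psi_{\max}>\psi_{\min}$.

If some eventually constant choice of signs gives a nonconvergent run, (a) is proved. Otherwise, use $E$ until $\psi(u^l)<(2\psi_{\min}+\psi_{\max})/3$, then use $-E$ until $\psi(u^l)>(\psi_{\min}+2\psi_{\max})/3$, and repeat. Every phase ends, so $u^l$ does not converge. This proves (a).

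For the first claim of (c), take $E^l=E$ and $a_l=a(l+1)^{-r}$ with $r>1$. Start at a minimizer where $\psi=\psi_{\max}$. For small $a>0$ the run converges, and $\|w^*-w^0\|\le C\Gamma_0=O(a)$ by Theorem~\ref{thm:rate}. The $u$-component of a minimizer is an affine function of its $w$-component. So $\psi(u^*)>\psi_{\min}$ for small $a$, and~\eqref{eq:push} applies. Summing it from $l$ onward gives $\|w^*-w^l\|\ge cl^{1-r}-Cl^{1-2r}$, as required.

\subsection{Perturbed Penalties}
Consider the problem of Section~\ref{ex:iso}. Let $\tau=1/(1+\gamma)$ with $|\gamma|\le1/2$, so that $\tau\in[2/3,2]$. Define the Huber function by $H_\tau(x)=x^2/(2\tau)$ for $|x|\le\tau$ and $H_\tau(x)=|x|-\tau/2$ otherwise. Then
\[
F_\tau(u):=\min_wJ_{\bar D,\tau}(u,w)
=\frac\mu2\|Ku-y\|^2+\sum_{i,j}H_\tau\Big(\sqrt{u_{i,j}^2+(D_2u)_{i,j}^2}\Big).
\]
Let $F^0_\tau\le F_\tau$ be the same expression with $D_2$ replaced by zero.

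\emph{Step 1: minimizers of $F^0_\tau$.}
Put $\omega=2\tau/(1+\tau)$ and
\[
u_\tau=\begin{cases}
(5\one,[\omega,2],5\one,[\omega/2,\omega]),&\tau\ge1,\\
(5\one,[1,2],5\one,[\omega/2,1]),&\tau\le1.
\end{cases}
\]
Entry by entry, $u_\tau+H_\tau'(u_\tau)=u_1+p_0$. The rows of $u_\tau-u_1$ sum to zero, so $\mu K^\T K$ fixes this image. Hence
\[
\nabla F^0_\tau(u_\tau)=u_\tau-u_1-p_0+H'_\tau(u_\tau)=0.
\]
The gradient also vanishes at $u_\tau\pm3v$, whose entries in rows $0$ and $2$ are at least $2\ge\tau$. As $\mu K^\T K\succeq I-P$ and $H_\tau$ is convex,
\begin{equation}\label{eq:F0}
F^0_\tau(u)\ge\min F^0_\tau+\tfrac12\|(I-P)(u-u_\tau)\|^2.
\end{equation}

\emph{Step 2: the tilt.}
Let $\gamma\ne0$ and $\varsigma=\sgn(\tau-1)=-\sgn\gamma$. The alternating sum of the row $[a,b]$ is $4a-2b$. Consequently $D_2u_\tau$ is supported on one row, which we call \emph{marked}. It is row $0$ if $\varsigma=1$ and row $2$ if $\varsigma=-1$. Its six entries have a common modulus $\zeta$, equal to $4|\omega-1|/100$ or $2|\omega-1|/100$, respectively. Since $|\omega-1|=|\gamma|/(2+\gamma)$,
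\[
|\gamma|/125\le\zeta<0.02.
\]
Note that $D_2v=D_2v'=0$. The image $\hat u_\tau=u_\tau+3\varsigma v$ equals $8$ on the marked row. Thus
\[
F_\tau(\hat u_\tau)-\min F^0_\tau=6\big(\sqrt{64+\zeta^2}-8\big)\le\tfrac38\zeta^2.
\]
Define $t(u)=\ip vu/12$, so that $t(u_\tau)=0$ and $t(v)=1$. We claim that
\begin{equation}\label{eq:gap}
\varsigma t(u)\le1\quad\Longrightarrow\quad F_\tau(u)\ge F_\tau(\hat u_\tau)+\zeta^2/16.
\end{equation}
Since $F_\tau$ is convex and $\varsigma t(\hat u_\tau)=3$, it suffices to treat $\varsigma t(u)=1$. In that case $u=u_\tau+\varsigma v+t'v'+e$, with $t'\in\R$ and $e=(I-P)(u-u_\tau)$.

If $\|e\|\ge\zeta$, then~\eqref{eq:F0} gives $F_\tau(u)\ge\min F^0_\tau+\zeta^2/2$, which is enough. If $\|e\|<\zeta$, then on the marked row $|u_{i,j}-6|<0.02$ and $|(D_2e)_{i,j}|\le\sqrt6\,\zeta/100$. So $0.97\zeta\le|(D_2u)_{i,j}|\le1.03\zeta$ there, and
\[
F_\tau(u)-F^0_\tau(u)\ge\sum_{\text{marked row}}\frac{(D_2u)_{i,j}^2}{\sqrt{u_{i,j}^2+(D_2u)_{i,j}^2}+u_{i,j}}
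\ge\frac{6(0.97\zeta)^2}{12.1}>\tfrac7{16}\zeta^2.
\]
This proves~\eqref{eq:gap}.

\emph{Step 3: the dynamics.}
Fix $\varsigma$, and take $\gamma_l=-\varsigma a_l$ from some layer onward. Put $\hat w_\tau=s_\tau(\bar D\hat u_\tau)$ and $X_l=\|w^l-\hat w_{\tau_l}\|^2$. On each side of $\gamma=0$, the vector $\hat w_\tau$ is Lipschitz in $\gamma$. Also $J_l(u^l,w^{l+1})=F_{\tau_l}(u^l)$ and $J_l(\hat u_{\tau_l},\hat w_{\tau_l})=F_{\tau_l}(\hat u_{\tau_l})$. By~\eqref{eq:five}, \eqref{eq:gap} and the boundedness of $w^l$,
\begin{equation}\label{eq:X}
\varsigma t(u^l)\le1\quad\Longrightarrow\quad X_{l+1}\le X_l-ca_l^2+C(a_l-a_{l+1}).
\end{equation}
If $\sum_la_l^2=\infty$, the premise cannot hold forever, because $X_l\ge0$. When $\varsigma t(u^l)>1$, reverse $\varsigma$ and repeat. Then $t(u^l)>1$ and $t(u^l)<-1$ both occur infinitely often. This proves (b).

For the second claim of (c), take $\gamma_l=a_l=a(l+1)^{-r}$ with $1/2<r<1$. As $D_2u_1=0$, the image $u_1$ minimizes $F_1$, so we may start at $w^0=s_1(\bar Du_1)\in\cS$. For small $a>0$, Theorems~\ref{thm:conv} and~\ref{thm:rate} give convergence and $\sup_l\|u^l-u_1\|=O(a)$. Hence the premise of~\eqref{eq:X} holds for every $l$. Summation gives
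\[
c\sum_{j\ge l}a_j^2\le X_l-\lim_jX_j+Ca_l\le C'(\|w^l-w^*\|+a_l).
\]
Since $l^{-r}=o(l^{1-2r})$, the claim follows.\qed

\section{Proof of Theorem~\ref{thm:sched}}
The scalar problem of Section~\ref{ex:scalar} proves that a limit is necessary and that the order $1/\beta^l$ is attained. A limit in $(0,\infty)$ is sufficient by Theorem~\ref{thm:conv}(b). It remains to treat the limits $0$ and $\infty$.

\emph{Step 1: a bound for all schedules.}
Write $M_\tau=D^\T D+\mu\tau K^\T K$, and let $h_\tau$ and $G_\tau=DM_\tau^{-1}D^\T$ be the affine map of a layer and its linear part. Since $D^\T D+K^\T K$ is positive definite, there is an invertible $U$ with
\[
U^\T D^\T DU=\diag(\alpha_k),\qquad U^\T K^\T KU=\diag(1-\alpha_k),\qquad\alpha_k\in[0,1].
\]
Then
\begin{equation}\label{eq:Minv}
M_\tau^{-1}=U\diag\big(\alpha_k+\mu\tau(1-\alpha_k)\big)^{-1}U^\T.
\end{equation}
The columns of $DU$ are orthogonal, so all the $G_\tau$ are diagonal in one orthonormal basis. On the range of $D$, their eigenvalues are $\alpha_k/(\alpha_k+\mu\tau(1-\alpha_k))$ with $\alpha_k>0$. Thus $I-G_\tau=O(\tau)$ on that range.

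For $\sigma>0$, let $\cS_\sigma$ be the fixed-point set of $s_\sigma\circ h_\sigma$. Let $\cS_0=D(\arg\min F)$, which is nonempty because $F$ is coercive. For $\sigma\ge0$ and $\tilde w\in\cS_\sigma$, optimality provides $\tilde u$ and $p\in\partial g(\tilde w)$ with
\[
D\tilde u=\tilde w+\sigma p,\qquad D^\T p=\mu K^\T(y-K\tilde u).
\]
Substitution into~\eqref{eq:layer} shows that $h_\tau(D\tilde u-\tau p)=D\tilde u$ for \emph{every} $\tau>0$. Hence
\begin{equation}\label{eq:exact}
z^j-\tilde w-\tau_jp=G_{\tau_j}(w^j-\tilde w)+(I-G_{\tau_j})(\sigma-\tau_j)p.
\end{equation}
As $s_{\tau_j}(\tilde w+\tau_jp)=\tilde w$, the vector $w^{j+1}-\tilde w$ is obtained by multiplying the left side by a diagonal matrix with entries in $[0,1]$. Lemma~\ref{lem:proj} gives a constant $\kappa'$, depending only on $D$ and $K$, such that
\begin{equation}\label{eq:stab}
\|w^L-\tilde w\|\le\|w^l-\tilde w\|+\kappa'\sup_{j\ge l}|\tau_j-\sigma|
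\qquad(L\ge l,\ \tilde w\in\cS_\sigma).
\end{equation}

To pass from $w^l$ to $u^l$, let $Q$ be the orthogonal projector onto $\N(D)$. By~\eqref{eq:normal}, $QK^\T Ku^l=QK^\T y$ for all $l$. The map $u\mapsto(Du,QK^\T Ku)$ is injective, because a vector in its null space has $Du=0$ and $\|Ku\|^2=0$. Therefore
\begin{equation}\label{eq:uz}
\|u^L-u^l\|\le C\|z^L-z^l\|,\qquad\|z^l-w^{l+1}\|\le\sqrt d\,\tau_l.
\end{equation}

\emph{Step 2: $\beta^l\to0$.}
Choose $u_0$ with $K^\T Ku_0=K^\T y$. The inequality $J_l(u^l,w^l)\le J_l(u_0,w^l)$ gives $\|z^l-w^l\|\le\|Du_0-w^l\|$, so $z^l$ is bounded. Since $\tau_l\to\infty$, we have $w^l=0$ for all large $l$. Then $u^l=u_0-M_{\tau_l}^{-1}D^\T Du_0$, which converges by~\eqref{eq:Minv}.

\emph{Step 3: $\beta^l\to\infty$ and $\sum_l\tau_l<\infty$.}
Use~\eqref{eq:exact} with $\sigma=0$ to write
\[
z^{l+1}-z^l=-(I-G_{\tau_{l+1}})(z^l-\tilde w)+G_{\tau_{l+1}}(w^{l+1}-z^l+\tau_{l+1}p).
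\]
The vectors $z^l-\tilde w$ are bounded and lie in the range of $D$, so the right side is $O(\tau_l+\tau_{l+1})$. Hence $z^l$ converges, and by~\eqref{eq:uz} so do $u^l$ and $w^l$.

\emph{Step 4: $\beta^l\to\infty$ and $\sum_l\tau_l=\infty$.}
Since $H_\tau(x)\ge|x|-\tau/2$, we have $J_l(u^l,w^{l+1})\ge F(u^l)-d\tau_l/2$. Apply~\eqref{eq:five} with $(\tilde u,D\tilde u)$, where $\tilde u$ minimizes $F$, and sum:
\[
\sum_{l\le L}\tau_l\big[2F(u^l)-2\min F-d\tau_l\big]\le\|w^0-D\tilde u\|^2.
\]
It follows that $\liminf_lF(u^l)=\min F$. By coercivity, a subsequence of $u^l$ tends to a minimizer $u^*$ of $F$. By~\eqref{eq:uz}, $Du^*$ is a cluster point of $w^l$. Now~\eqref{eq:stab}, with $\sigma=0$ and $\tilde w=Du^*$, shows that $w^l\to Du^*$. By~\eqref{eq:uz}, $u^l\to u^*$.

\emph{Step 5: the rate.}
Let $\sigma,\tau>0$. A run with constant parameter $\tau$ that starts at $\tilde w\in\cS_\sigma$ converges to a point of $\cS_\tau$. So~\eqref{eq:stab} gives $\dist(\tilde w,\cS_\tau)\le\kappa'|\tau-\sigma|$. Put $\hat\delta_l=\dist(w^l,\cS_{\tau_l})$. The uniform version of~\eqref{eq:contract} then yields, for large $l$,
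\[
\hat\delta_{l+1}\le(1+c\tau_l)^{-1/2}\hat\delta_l+\kappa'(\tau_l-\tau_{l+1}).
\]
Multiply by $\beta^{l+1}$, and use
\[
\beta^{l+1}(\tau_l-\tau_{l+1})=\beta^{l+1}/\beta^l-1=\tau_l(\beta^{l+1}-\beta^l)=o(\tau_l).
\]
For large $l$ we obtain $\beta^{l+1}\hat\delta_{l+1}\le(1-c\tau_l/4)\beta^l\hat\delta_l+\tau_l$. Hence $\beta^l\hat\delta_l$ is bounded. Finally, apply~\eqref{eq:stab} with $\sigma=\tau_l$ and the point $\tilde w\in\cS_{\tau_l}$ nearest to $w^l$. For all $L\ge l$,
\[
\|w^L-w^l\|\le2\hat\delta_l+\kappa'\tau_l=O(\tau_l).
\]
By~\eqref{eq:uz}, $\|u^l-u^*\|=O(\tau_l)=O(1/\beta^l)$.\qed

\begin{thebibliography}{99}
\bibitem{rof} L. Rudin, S. Osher, and E. Fatemi, ``Nonlinear total variation based noise removal algorithms,'' \emph{Physica D}, vol.~60, 1992.
\bibitem{geman} D. Geman and C. Yang, ``Nonlinear image recovery with half-quadratic regularization,'' \emph{IEEE Trans. Image Process.}, vol.~4, 1995.
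\bibitem{wang} Y. Wang, J. Yang, W. Yin, and Y. Zhang, ``A new alternating minimization algorithm for total variation image reconstruction,'' \emph{SIAM J. Imaging Sci.}, vol.~1, 2008.
\bibitem{gregor} K. Gregor and Y. LeCun, ``Learning fast approximations of sparse coding,'' in \emph{Proc. ICML}, 2010.
\bibitem{monga} V. Monga, Y. Li, and Y. C. Eldar, ``Algorithm unrolling: Interpretable, efficient deep learning for signal and image processing,'' \emph{IEEE Signal Process. Mag.}, vol.~38, 2021.
\bibitem{zhao} Y. Zhao, Y. Li, H. Zhang, V. Monga, and Y. C. Eldar, ``Deep, convergent, unrolled half-quadratic splitting for image deconvolution,'' arXiv:2402.12872, 2024.
\bibitem{liang} J. Liang, J. Fadili, and G. Peyr\'e, ``Convergence rates with inexact non-expansive operators,'' \emph{Math. Program.}, vol.~159, 2016.
\bibitem{fest} J.-B. Fest, T. Heikkil\"a, I. Loris, S. Martin, L. Ratti, S. Rebegoldi, and G. Sarnighausen, ``On a fixed-point continuation method for a convex optimization problem,'' arXiv:2212.12256.
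\bibitem{liu} K. Liu and J. Hu, ``Residual-controlled Douglas--Rachford splitting for differentiable solver layers,'' arXiv:2608.14470, 2026.
\bibitem{cortild} D. Cortild and J. Peypouquet, ``Krasnoselskii--Mann iterations: Inertia, perturbations and approximation,'' arXiv:2401.16870, 2024.
\bibitem{atenas} F. Atenas, H. H. Bauschke, M. N. Dao, and M. K. Tam, ``Relocated fixed-point iterations with applications to variable stepsize resolvent splitting,'' arXiv:2507.07428, 2025.
\bibitem{passty} G. B. Passty, ``Ergodic convergence to a zero of the sum of monotone operators in Hilbert space,'' \emph{J. Math. Anal. Appl.}, vol.~72, 1979.
\bibitem{bertsekas} D. P. Bertsekas, ``Incremental proximal methods for large scale convex optimization,'' \emph{Math. Program.}, vol.~129, 2011.
\bibitem{attouch} H. Attouch, A. Cabot, P. Frankel, and J. Peypouquet, ``Alternating proximal algorithms for constrained variational inequalities. Application to domain decomposition for PDE's,'' Optimization Online preprint, 2010.
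\bibitem{acker} F. Acker and M.-A. Prestel, ``Convergence d'un sch\'ema de minimisation altern\'ee,'' \emph{Ann. Fac. Sci. Toulouse Math.}, vol.~2, 1980.
\bibitem{csiszar} I. Csisz\'ar and G. Tusn\'ady, ``Information geometry and alternating minimization procedures,'' \emph{Statist. Decisions}, suppl.~1, 1984.
\bibitem{tseng} P. Tseng, ``Approximation accuracy, gradient methods, and error bound for structured convex optimization,'' \emph{Math. Program.}, vol.~125, 2010.
\bibitem{zhou} Z. Zhou and A. M.-C. So, ``A unified approach to error bounds for structured convex optimization problems,'' \emph{Math. Program.}, vol.~165, 2017.
\bibitem{bolte} J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter, ``From error bounds to the complexity of first-order descent methods for convex functions,'' \emph{Math. Program.}, vol.~165, 2017.
\bibitem{adw} R. Aharoni, P. Duchet, and B. Wajnryb, ``Successive projections on hyperplanes,'' \emph{J. Math. Anal. Appl.}, vol.~103, 1984.
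\bibitem{meshulam} R. Meshulam, ``On products of contractions,'' \emph{Discrete Math.}, vol.~154, 1996.
\bibitem{bt} H. H. Bauschke and T. T. Tung, ``Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces,'' arXiv:2602.00544, 2026.
\bibitem{reem} D. Reem and Y. Censor, ``On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging,'' arXiv:2607.25797, 2026.
\bibitem{dupuis} P. Dupuis and H. Ishii, ``On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications,'' \emph{Stochastics Stochastics Rep.}, vol.~35, 1991.
\bibitem{krejci} P. Krej\v{c}\'{\i} and A. Vladimirov, ``Lipschitz continuity of polyhedral Skorokhod maps,'' \emph{Z. Anal. Anwend.}, vol.~20, 2001.
\bibitem{hoffman} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, 1952.
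\end{thebibliography}
\end{document}
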